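# Non-Overlapping Supports in Multi-Class Supervised Novelty Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Supervised Novelty Detection (SND) describes each of $K$ classes by a cap on the unit sphere of a feature space and uses a coupling term to push the caps apart. We ask what follows if the caps are actually disjoint. For two classes this is plain linear separability, which has infinite capacity. For three classes the capacity is exactly eight: with any normalized kernel, any nine points admit a labeling that no three disjoint caps fit. We then show that disjointness can replace a margin assumption. From $n$ i.i.d. examples an explicit kernel algorithm predicts two labels that miss the true one with probability $O(K/n)$. On arbitrary sequences it predicts four labels and makes $O(K)$ mistakes. The constants do not depend on the kernel, the dimension, or the sizes of the caps and of the gaps between them. Both list sizes and both rates are optimal.**

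***Index Terms*—Novelty detection, One-Class SVM, multi-class classification, list learning, Tverberg-type theorems.**

## I. Introduction

A normalized kernel, such as the Gaussian one, maps the data to the unit sphere of a Hilbert space. One-Class SVM [2] and Support Vector Data Description [3] enclose the data in a cap of this sphere. Jumutc and Suykens [1] fit one cap per class and penalize the inner products of the normal vectors. Their aim is to widen the angles between the normals while keeping every cap small. Their Figure 8 shows what this is meant to prevent: a region claimed by two separately trained detectors at once.

The angles and the cap sizes alone rule out such a region exactly when the caps are pairwise disjoint. This suggests two questions. Which labeled data can be described by disjoint caps? If the classes do lie in disjoint caps, what can be learned from that fact alone?

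For two classes and the Gaussian kernel the answers are "all data" and "nothing". We show that both change with the third class.

- Three disjoint caps can realize all labelings of eight points, but never of nine (Theorem 1).
- In the i.i.d. setting the label can be narrowed down to two candidates with error $\Theta(K/n)$, but not to one (Theorem 3).
- In the online setting it can be narrowed down to four candidates with $\Theta(K)$ mistakes, but not to three (Theorem 4).

Section II states the problem and reviews earlier work. Section III treats two caps, and Section IV determines the capacity of three. Section V develops a multi-scale Perceptron, which Section VI applies to both learning settings. Section VII concludes.

## II. Problem statement and related work

### A. Problem statement

Let $\mathbb S$ be the unit sphere of a separable real Hilbert space $\mathcal F$ of dimension at least two. We identify inputs with their feature vectors $x\in\mathbb S$. The decision function of class $j$ and its *cap* are

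$$f_j(x)=\langle w_j,x\rangle-\rho_j,\qquad C_j=\{x\in\mathbb S: f_j(x)>0\}.$$

A sample, sequence or distribution of pairs $(x,y)\in\mathbb S\times\{1,\dots,K\}$ is *cap-separable* if there are pairwise disjoint caps $C_1,\dots,C_K$ with $x\in C_y$ for all (or almost all) pairs. The caps may be empty or arbitrarily small, and they may touch.

An *$\ell$-list predictor* assigns at most $\ell$ labels to $x$. It makes a mistake if $y$ is not among them.

*Remark 1:* We require disjointness on the whole feature sphere. Disjointness only on a compact input domain is much weaker, since with a universal kernel it can be achieved for every labeling of finitely many distinct inputs.

### B. Difference with other results

Classification and novelty detection are combined in [1] and in the CS++ machine [4]. We know of no earlier study of the capacity of disjoint supports in a feature space.

The standard guarantees for linear multi-class rules depend on the dimension [5] or on a margin. List learnability is characterized by combinatorial dimensions, in [6], [7] for i.i.d. data and in [8] for sequences. These characterizations leave the dimension of a particular class to be determined. The closest result to ours is the List Perceptron of Moran *et al.* [8]. On unit vectors it makes at most $\ell(\ell+1)/\gamma_\ell^2$ mistakes, where $\gamma_\ell$ is the margin between the best and the $(\ell+1)$-th best score. For cap-separable data the dimension can be infinite and $\gamma_\ell$ arbitrarily small. Our bounds involve neither quantity.

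Theorem 1 is related to the dimension-free Tverberg theorems [9], [10]. These find partitions whose convex hulls pass near a common point, or whose parts induce particular balls that intersect. Our theorem excludes *every* choice of enclosing caps and has an exact threshold. We borrow the averaging over partitions from [9].

The representation of caps by Lorentz vectors is classical [11], and the corresponding normalized scores also underlie Eppstein's Möbius-invariant power diagram [12].

## III. Binary case

### A. Notation

On $V=\mathcal F\times\mathbb R$ we use the Lorentz form

$$[(w,\rho),(w',\rho')]=\langle w,w'\rangle-\rho\rho'.$$

For $x\in\mathcal F$ we put $\tilde x=(x,1)$. Then $f_j(x)=[v_j,\tilde x]$, where $v_j=(w_j,\rho_j)$.

A nonempty cap that is disjoint from another nonempty cap has $|\rho|<\|w\|$. We *normalize* it by a positive factor so that $[v,v]=1$. If its center is $u\in\mathbb S$ and its angular radius is $\phi\in(0,\pi)$, this means

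$$w=u/\sin\phi,\qquad \rho=\cot\phi.$$

### B. Two disjoint caps

The following fact is classical.

*Lemma 1:* Two disjoint normalized caps satisfy $[v_1,v_2]\le-1$ and $\rho_1+\rho_2\ge0$. If they touch, then $[v_1,v_2]=-1$.

*Proof:* Let $\theta\le\pi$ be the angle between the centers. Disjointness means $\theta\ge\phi_1+\phi_2$, with equality when the caps touch. The claims follow from

$$[v_1,v_2]+1=\frac{\cos\theta-\cos(\phi_1+\phi_2)}{\sin\phi_1\sin\phi_2},\qquad \rho_1+\rho_2=\frac{\sin(\phi_1+\phi_2)}{\sin\phi_1\sin\phi_2}.\quad\blacksquare$$

*Remark 2:* Every binary labeling of linearly independent points is cap-separable. Choose $w$ with $\langle w,x_i\rangle=\pm1$ according to the label, and use $(w,0)$ and $(-w,0)$. This applies to the Gaussian features of any distinct inputs.

## IV. Multi-class case

### A. Coupling term explained

Disjointness is not a convex condition on the parameters. However, normalization makes it convex for all pairs at once.

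*Proposition 1:* A finite sample in which all $K\ge2$ labels occur is cap-separable if and only if the following system is feasible:

$$f_{y_i}(x_i)>0\quad\forall i,\qquad \|w_a+w_b\|\le\rho_a+\rho_b\quad\forall a\ne b.\tag{1}$$

*Proof:* For disjoint normalized caps, Lemma 1 gives $[v_a+v_b,v_a+v_b]\le0$ and $\rho_a+\rho_b\ge0$, which is the second condition. Conversely, that condition gives $f_a+f_b\le0$ on the unit ball, so the caps are disjoint. ■

*Remark 3:* The quadratic form of the matrix $\Gamma$ in [1, Eq.(32)] can be written as

$$\gamma\sum_j\|w_j\|^2+2\sum_{a<b}\langle w_a,w_b\rangle=\sum_{a<b}\|w_a+w_b\|^2+(\gamma-K+1)\sum_j\|w_j\|^2 .$$

In the range $\gamma>K-1$ used in [1], SND therefore adds the squared norms from Eq.(1) to an ordinary $l_2$ penalty.

### B. Illustrative example

As the Gaussian bandwidth tends to zero, the features of distinct inputs become orthonormal. This case can be solved exactly.

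*Proposition 2:* Orthonormal points forming three classes of sizes $n_1,n_2,n_3\ge1$ are cap-separable if and only if

$$s=\frac1{n_1}+\frac1{n_2}+\frac1{n_3}>1.$$

*Proof:* Let $\mu_j$ be the class means. For $\{a,b,c\}=\{1,2,3\}$ put $q_c=\mu_a+\mu_b-\mu_c$. Then $\|q_c\|^2=s$ and $q_b+q_c=2\mu_a$. If $s\le1$, a solution of Eq.(1) would give

$$0\ge\sum_c(f_a+f_b)(q_c)=2\sum_a f_a(\mu_a)>0 .$$

Now let $s>1$. The numbers $\lambda_c=\frac12\big(1-\frac1{sn_c}\big)$ are positive and sum to one. Define

$$g_c(x)=\lambda_c(\langle q_c,x\rangle-\sqrt s),\qquad f_a=\tfrac12(g_b+g_c-g_a).$$

Then $f_a+f_b=g_c\le0$ on $\mathbb S$. At every point of class $a$ we have $2f_a=(1-s^{-1/2})/n_a>0$. ■

The separable sizes are thus $(1,b,c)$, $(2,2,c)$, $(2,3,3)$, $(2,3,4)$ and $(2,3,5)$, the triples familiar from the simply laced Dynkin diagrams. In particular $(3,3,3)$ fails. We now show that no other configuration of nine points does better.

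### C. Capacity of three classes

We first recall the Möbius centering lemma of [13], with a proof in our setting.

*Lemma 2 (Springborn, 2005):* For $N\ge3$ distinct points $x_i\in\mathbb S$ there is an involution $I$ of $\mathbb S$ that maps caps to caps and satisfies $\sum_iI(x_i)=0$.

*Proof:* For $\|a\|<1$ let

$$I_a(x)=a-(1-\|a\|^2)\frac{x-a}{\|x-a\|^2}.$$

This is the other end of the chord through $x$ and $a$, so $I_a$ is an involution. If $f$ is affine, then $\|x-a\|^2f(I_a(x))$ agrees on $\mathbb S$ with an affine function. Hence $I_a$ maps caps to caps.

On the open unit ball of the span of the $x_i$ consider

$$\Psi(a)=\sum_i\ln\frac{\|x_i-a\|^2}{1-\|a\|^2}.$$

All distances $\|x_i-a\|$ are at least $1-\|a\|$. All but at most one are at least half the minimal distance between the points. Hence $\Psi(a)\ge(2-N)\ln(1-\|a\|)-O(1)$, and $\Psi$ attains its minimum. At that point $0=\nabla\Psi=\frac{2}{1-\|a\|^2}\sum_iI_a(x_i)$. ■

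*Theorem 1:* Any nine distinct points of $\mathbb S$ can be split into three triples that are not contained in three pairwise disjoint caps. In contrast, for any eight distinct inputs and a Gaussian kernel of sufficiently small bandwidth, all $3^8$ labelings are cap-separable.

*Proof:* By Lemma 2 we may assume that the nine points sum to zero. Their average pairwise inner product is then $-1/8$. The mean of a random triple has expected squared norm $(3-6/8)/9=1/4$. So some partition into triples has means $m_1,m_2,m_3$ with

$$m_1+m_2+m_3=0,\qquad \sum_j\|m_j\|^2\le\tfrac34.\tag{2}$$

Suppose that disjoint caps contain these triples. Then $f_j(m_j)>0$. Take a plane through the origin that contains the $m_j$. The caps cut its unit circle in three disjoint open arcs. A chord through $m_j$ along which $f_j$ is constant has both ends in the $j$-th arc.

Enlarge the arcs until each touches the other two. From now on let $(w_j,\rho_j)$ be the normalized vectors of the enlarged arcs. The same chords show that $\langle w_j,m_j\rangle>\rho_j$. The angular radii sum to $\pi$, so their cotangents satisfy $\sum_{a<b}\rho_a\rho_b=1$. With $R=\sum_j\rho_j\ge0$ we obtain

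$$\sum_{a<b}(\rho_a-\rho_b)^2=2R^2-6,$$

and hence $R^2\ge3$. The equality case of Lemma 1 gives $\|w_a-w_b\|^2=(\rho_a-\rho_b)^2+4$. If $\bar w$ is the mean of the $w_j$, then

$$\sum_j\|w_j-\bar w\|^2=\tfrac13\sum_{a<b}\|w_a-w_b\|^2=\tfrac23(R^2+3)\le\tfrac43R^2 .$$

Eq.(2) and the Cauchy–Schwarz inequality now give the contradiction

$$R<\sum_j\langle w_j,m_j\rangle=\sum_j\langle w_j-\bar w,m_j\rangle\le\sqrt{\tfrac43R^2\cdot\tfrac34}=R .$$

For eight orthonormal points in three nonempty classes we have $s\ge9/8$. The proof of Proposition 2 then gives a solution of Eq.(1) in the span of the points. Increase the $\rho_j$ slightly, so that all inequalities are strict. With the expansion coefficients fixed, they remain valid for every Gram matrix close enough to the identity. Labelings with fewer classes are covered by Remark 2. ■

Consequently any nine inputs have a labeling for which no normalized kernel and no tuning of SND can both accept every training point in its own class and make the caps disjoint.

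## V. Multi-scale list Perceptron

Two disjoint caps may touch, but three of them cannot all come close to one point, relative to their size. This gives a margin between the best and the third best score, although only at the right scale. In this section we exploit all scales at a total cost of $O(K)$ mistakes.

### A. Viewpoints

A *viewpoint* is a vector $o\in V$ with $[o,o]=-1$ and positive last coordinate. We use three standard facts [11, Ch. 3].

- The formula $\cosh d(o,o')=-[o,o']$ defines a metric on the viewpoints, the hyperbolic distance.
- The Lorentz form is positive definite on $o^\perp$.
- If $q\ne0$ has $[q,q]\le0$ and nonnegative last coordinate, then $[o,q]<0$.

In particular $p_o(x)=-[o,\tilde x]$ is positive for $\|x\|\le1$. Every viewpoint defines an inner product on $V$,

$$\langle v,v'\rangle_o=[v,v']+2[v,o][v',o].$$

If $v=Ro+v'$ with $v'\in o^\perp$, then $\|v\|_o^2=R^2+[v',v']$. Hence $|[v,o]|\le\|v\|_o$. For $x\in\mathbb S$ we have $\|\tilde x\|_o=\sqrt2\,p_o(x)$.

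*Lemma 3:*

(i) For all $v\in V$ and all viewpoints $o,o'$ we have $\|v\|_{o'}\le e^{d(o,o')}\|v\|_o$.

(ii) If three pairwise disjoint normalized caps have $\|v_j\|_o\le B$, then for all $\|x\|\le1$

$$f_1(x)+f_2(x)+f_3(x)\le-\frac{p_o(x)}{2B}.$$

*Proof:* (i) Write $o'=o\cosh d+u\sinh d$ with a unit vector $u\in o^\perp$. Write $v=\alpha(o+u)+\beta(o-u)+v'$ with $v'$ orthogonal to $o$ and $u$. The claim follows from

$$\|v\|_o^2=2\alpha^2+2\beta^2+[v',v'],\qquad \|v\|_{o'}^2=2e^{-2d}\alpha^2+2e^{2d}\beta^2+[v',v'].$$

(ii) By Lemma 1 the sum $s=v_1+v_2+v_3$ has $[s,s]\le-3$ and nonnegative last coordinate. So $s=Ro+s'$ with $s'\in o^\perp$, $0<R\le3B$ and $[s',s']\le R^2-3$. Similarly $\tilde x=p_o(x)(o+x')$ with $x'\in o^\perp$ and $[x',x']\le1$. Therefore

$$\frac{[s,\tilde x]}{p_o(x)}\le\sqrt{R^2-3}-R\le-\frac3{2R}\le-\frac1{2B}.\quad\blacksquare$$

To a location $z\in\mathbb S$ and a scale $0<t\le2$ we attach the viewpoint

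$$o(z,t)=(z\sinh\tau,\cosh\tau),\qquad e^\tau=2/t.$$

Note that $\sinh\tau=1/t-t/4$ lies in $[0,1/t]$. For two such viewpoints, $\cosh d=\cosh(\tau-\tau')+\frac12\sinh\tau\sinh\tau'\|z-z'\|^2$. Since $e^d\le2\cosh d$, we get

$$e^{d(o(z,t),\,o(z',t'))}\le\frac{t^2+t'^2+\|z-z'\|^2}{tt'}.\tag{3}$$

*Lemma 4:* Let $v$ be normalized, with decision function $f$. Suppose that each of the subsets $\{f\ge0\}$ and $\{f\le0\}$ of $\mathbb S$ has diameter at least $t/2$ and contains a point within distance $t$ of $z$. Then $\|v\|_{o(z,t)}\le8$.

*Proof:* The angular radius is at least $t/4$, so $\rho=\cot\phi\le1/\phi\le4/t$. The same argument for $-v$ gives $|\rho|\le4/t$.

The set $\{x\in\mathbb S:\|x-z\|\le t\}$ is connected, so it contains a zero $b$ of $f$. The vector $w-\rho b$ has norm one, and

$$f(z)=\langle w-\rho b,z-b\rangle-\tfrac\rho2\|z-b\|^2 .$$

Thus $|f(z)|\le3t$. It follows that $[v,o(z,t)]=f(z)\sinh\tau-\rho t/2$ has absolute value at most $5$. Hence $\|v\|_{o(z,t)}^2\le51$. ■

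### B. Algorithm

The algorithm stores *units* $(j,o',u)$, each consisting of a label, a viewpoint and a vector $u\in V$. Initially there are none. The update is that of the List Perceptron [8], except that each unit uses its own inner product. We fix $E=10^8$.

**Algorithm 1: Multi-scale list Perceptron**

`Predict`$(x,o)$:

1. Call a label $j$ *active* if it has a unit whose viewpoint is within distance $\ln E$ of $o$. Let $(j,o_j,u_j)$ be its oldest such unit.
2. Return the two active labels with the largest scores $[u_j,\tilde x]$, breaking ties by label. If fewer than two are active, return them all.

`Train`$(x,o,y)$:

1. If $y$ belongs to `Predict`$(x,o)$, do nothing.
2. Otherwise, if $y$ is not active, create the unit $(y,o,0)$.
3. Otherwise let $\{a,b\}$ be the predicted list, and put $c_y=2$, $c_a=c_b=-1$. For $j\in\{y,a,b\}$ set

$$u_j\leftarrow u_j+\frac{c_j}{p_o(x)}\big(\tilde x+2[\tilde x,o_j]\,o_j\big).$$

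### C. Analysis

*Theorem 2:* Let $v_j$ be the normalized vectors of at most $K$ pairwise disjoint caps, and let $O$ be a set of at most $K$ viewpoints. Neither is known to the algorithm. Assume that every call `Train`$(x,o,y)$ satisfies

$$f_y(x)\ge0,\qquad\|v_y\|_o\le8,\qquad d(o,O)\le\ln9.\tag{4}$$

Then at most $C_0K$ of these calls are mistakes, where $C_0=6\cdot10^5E^4$.

*Proof:* First we show that at most $3K$ units are created. Assign each unit $(j,o',u)$ to some $o\in O$ with $d(o,o')\le\ln9$. By Lemma 3(i), $\|v_j\|_o\le72$. The viewpoints of two units with the same label are more than $\ln E$ apart. Hence units assigned to the same $o$ have different labels.

Call the unit *wide* if $\rho_j<p_o(0)/432$. For any three units assigned to $o$, Lemma 3(ii) at $x=0$ shows that their offsets $\rho_j$ sum to at least $p_o(0)/144$. So they are not all wide, and there are at most $2K$ wide units in total.

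For the other units consider

$$q_j=\frac{\tilde0+\rho_jv_j}{\sqrt{1+\rho_j^2}},$$

where $\tilde0=(0,1)$. This is a viewpoint, and it depends only on the label. If the unit is not wide, then $0<p_o(0)\le432\rho_j$, and so

$$\cosh d(o,q_j)=\frac{p_o(0)-\rho_j[v_j,o]}{\sqrt{1+\rho_j^2}}\le432+72=504 .$$

Hence $e^{d(o',q_j)}\le9\cdot1008=9072$. Since $9072^2<E$, each label has at most one such unit. This proves the bound $3K$.

Next we count the updates in step 3, following Novikoff [14]. Form the direct sum of the spaces $(V,\langle\cdot,\cdot\rangle_{o'})$ over all units that are ever created. Let $U$ be the current state, with zeros for future units. Let $U^*$ have the component $v_j$ at every unit with label $j$. By Eq.(4), $\|U^*\|^2\le64\cdot3K$.

Let $G$ be the increment of $U$ in one update. For every $v$ and $o'$ we have

$$\big\langle v,\tilde x+2[\tilde x,o']o'\big\rangle_{o'}=[v,\tilde x],\qquad \big\|\tilde x+2[\tilde x,o']o'\big\|_{o'}=\|\tilde x\|_{o'} .$$

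The labels $a$ and $b$ scored at least as high as $y$, so $\langle U,G\rangle\le0$. Lemma 3(i) gives $\|\tilde x\|_{o_j}\le\sqrt2E\,p_o(x)$, so $\|G\|^2\le12E^2$. It also gives $\|v_j\|_o\le8E$ for $j\in\{y,a,b\}$. By Lemma 3(ii),

$$\langle U^*,G\rangle=\frac{3f_y(x)-(f_y+f_a+f_b)(x)}{p_o(x)}\ge\frac1{16E}.$$

After $m$ updates we therefore have

$$\frac m{16E}\le\langle U^*,U\rangle\le\sqrt{192K}\sqrt{12E^2m},$$

that is, $m\le589824\,E^4K$. Adding the $3K$ mistakes that create units completes the proof. ■

## VI. Learning without a margin

It remains to supply viewpoints that satisfy Eq.(4). For i.i.d. data one viewpoint per input suffices. For arbitrary sequences we use two.

### A. I.i.d. data

Let $m=\lfloor n/2\rfloor$. For each label $k$ that occurs among the first $m$ examples, let $z_k$ be its first point. Let $D_k$ be the largest distance from $z_k$ to a point of class $k$ among these examples. Put

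$$N(x)=\{k:\|x-z_k\|\le D_k\},$$

and call an example $(x,y)$ *regular* if $y\in N(x)$.

**Algorithm 2: Two labels from i.i.d. data**

1. To predict at $x$, return $\{k\}$ if $x=z_k$ for some $k$. Otherwise return $N(x)$ if $|N(x)|\le1$.
2. In the remaining case call $x$ *contested*. Let $h\in N(x)$ minimize $D_h$, breaking ties by label. Put $o(x)=o(z_h,D_h)$ and return `Predict`$(x,o(x))$.
3. To learn, draw $J$ uniformly from $\{0,\dots,m-1\}$. Go through the examples $m+1,\dots,m+J$ and call `Train`$(x,o(x),y)$ on those that are regular and contested.

*Theorem 3:*

(a) For every cap-separable distribution and $n\ge2$, Algorithm 2 outputs a 2-list predictor with expected error at most $3(C_0+2)K/n$.

(b) For $n\ge K\ge3$, every 2-list learner has expected error at least $K/(60n)$ on some cap-separable distribution.

(c) For the Gaussian kernel, $K\ge2$ and any $n$, the worst-case expected error of every 1-list learner over cap-separable distributions is at least $1/2$.

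*Proof:* (a) Take $m+1$ examples and leave one out. It can be irregular with respect to the others only if it is the first of its class or the unique point of its class farthest from the first. By exchangeability, a fresh example is irregular with probability at most $2K/(m+1)$. On a regular example that is not contested, step 1 is correct.

Now run the training through all examples $m+1,\dots,2m$. We verify Eq.(4) with $O=\{o(z_k,D_k):D_k>0\}$, for which the third condition is immediate.

For each label $j$ with $D_j>0$, shrink the true cap concentrically as far as possible while its closure contains all regular points of class $j$ among the $2m$ examples. These points include all those of class $j$ among the first $m$, so the radius stays positive. The new caps are disjoint, and each has a regular point of its class on its boundary. We use their normalized vectors.

Let $(x,y)$ be a regular contested example and put $t=D_h>0$. The set $\{f_y\ge0\}$ has diameter at least $D_y\ge t$. It contains $x$, which is within distance $t$ of $z_h$.

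The set $\{f_y\le0\}$ contains the points of another class $l\in N(x)$, so its diameter is at least $D_l\ge t$. If $y\ne h$, it contains $z_h$. If $y=h$, it contains the regular boundary point, which is within distance $t$ of $z_h$.

Lemma 4 gives $\|v_y\|_{o(x)}\le8$. By Theorem 2 there are at most $C_0K$ mistakes on regular examples. As in the usual online-to-batch conversion [15], the expected error of the randomly stopped predictor equals the expected number of mistakes in the full run divided by $m$. It is thus at most $C_0K/m+2K/(m+1)$, and $m\ge n/3$.

(b) Let $r=\lfloor K/3\rfloor\ge K/5$. Take distinct points $x_0,\dots,x_r$, with $x_0$ and $x_1$ much closer than any other pair. For $i\ge1$ give $x_i$ mass $1/(2n)$ and a uniformly random label from $\{3i-2,3i-1,3i\}$. Give $x_0$ the remaining mass and a uniformly random label from $\{1,2,3\}$. All labels are independent.

Every outcome is separable by small caps, with a shared cap if $x_0$ and $x_1$ have the same label. Each $x_i$ with $i\ge1$ is absent from the sample with probability at least $1/2$. Its label is then missed with probability at least $1/3$. The average error is at least $r/(12n)\ge K/(60n)$.

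(c) Take the uniform distribution on $N$ distinct inputs with independent random binary labels. It is cap-separable by Remark 2, and the average error is at least $\frac12(1-n/N)$. Let $N\to\infty$. ■

### B. Arbitrary sequences

The learner now receives the points one at a time and sees each label after predicting. The *anchor* $z_k$ is the first point seen with label $k$.

While there are at most two anchors, the learner lists their labels. When the third appears, it centers these three by Lemma 2 and from then on applies the same involution to all inputs. The data remain cap-separable, and the first three anchors are now at mutual distance $\sqrt3$. Later rounds proceed as follows.

**Algorithm 3: Four labels online**

1. Let $z_a$ be an anchor nearest to $x$. Let $A$ be the set of seen labels $k$ with $\|z_k-z_a\|\le\|x-z_a\|$.
2. If $A=\{a\}$, put $L_-=\{a\}$. Otherwise put $t_-=\max_{k\in A}\|z_k-z_a\|$ and let $L_-$ be `Predict`$(x,o(z_a,t_-))$.
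3. If all seen labels are in $A$, put $L_+=\emptyset$. Otherwise put $t_+=\min_{k\notin A}\|z_k-z_a\|$ and let $L_+$ be `Predict`$(x,o(z_a,t_+))$.
4. Predict $L_-\cup L_+$ and receive $y$.
5. If $y$ is new, store its anchor. Otherwise call `Train`$(x,o(z_a,t_+),y)$ if $y\notin A$, and `Train`$(x,o(z_a,t_-),y)$ if $y\in A$ and $A\ne\{a\}$.

*Theorem 4:*

(a) This learner makes at most $(C_0+1)K$ mistakes on every cap-separable sequence.

(b) Every deterministic 4-list learner can be forced to make at least $K-4$ mistakes.

(c) Let $K\ge4$ and $\dim\mathcal F\ge4$. For every $T$ and every 3-list learner, possibly randomized, some cap-separable sequence of $T$ points of $\mathbb S$ causes at least $T/4$ expected mistakes.

*Proof:* (a) At most $K$ rounds have a new label. Every other mistake is a mistake of the corresponding call of `Train`. It suffices to verify Eq.(4) for such a call, with viewpoint $o(z_a,t)$. The first condition is clear.

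For the second we use Lemma 4. The set $\{f_y\le0\}$ contains two of the first three anchors, so its diameter is at least $\sqrt3\ge t/2$. At least two anchors lie within distance $t$ of $z_a$, and one of them belongs to this set.

The set $\{f_y\ge0\}$ contains $x$ and $z_y$. If $y\in A$, then $\|z_y-z_a\|\le t$ and $\|x-z_y\|\ge\|x-z_a\|\ge t$. If $y\notin A$, then $\|x-z_a\|<t$ and $t\le\|z_y-z_a\|\le2\|x-z_y\|$. Lemma 4 applies in both cases.

For the third condition, renumber all anchors that ever appear in farthest-first order [16]. Thus $z_1$ is arbitrary, and $z_k$ maximizes the distance $r_k$ to $\{z_1,\dots,z_{k-1}\}$. With $r_1=\infty$ the sequence $r_k$ is nonincreasing. Put $O=\{o(z_k,r_k):k\ge2\}$.

The scale of our call is $t=\|z_a-z_b\|$ for some anchor $z_b$. Every anchor is at distance less than $t/3$ from the initial segment $\{z_k:r_k\ge t/3\}$. The points of this segment nearest to $z_a$ and to $z_b$ are therefore distinct and at most $5t/3$ apart. The later of the two, say $z_k$, satisfies

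$$t/3\le r_k\le5t/3,\qquad\|z_k-z_a\|\le4t/3 .$$

By Eq.(3), the distance $d$ between $o(z_a,t)$ and $o(z_k,r_k)$ satisfies

$$e^d\le\frac{r_k}t+\frac{25t}{9r_k}\le\frac{26}3<9 .$$

Theorem 2 now gives (a).

(b) Present distinct points. While at least five labels are unused, answer with an unused label that is not on the list. Small caps separate the resulting sequence.

(c) We first construct disjoint regions in $\mathbb R^3$. Put $N=2^T$ and $M=9N^2$. For integers $\alpha,\beta,\kappa\in[1,N]$ let $p=(1,0,\alpha)$, $q=(0,1,\beta)$ and $s=M^{2\kappa}$. Define two half-spaces and two balls by

$$R_{1,2}=\{\xi:\pm\langle p,\xi\rangle>4N^2s\},\qquad R_{3,4}=\{\xi:\pm s\langle q,\xi\rangle>\|\xi\|^2\}.$$

We have $\|p\|,\|q\|\le2N$. On $R_3\cup R_4$ this gives $\|\xi\|<2Ns$ and $|\langle p,\xi\rangle|<4N^2s$. So the four regions are pairwise disjoint. The inverse stereographic projection

$$\xi\mapsto\frac{(2\xi,\|\xi\|^2-1)}{\|\xi\|^2+1}$$

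takes them to disjoint caps of the unit sphere of $\mathbb R^4\subseteq\mathcal F$. The caps of $\mathbb S$ with the same centers and radii are also disjoint.

The adversary keeps an interval of possible integers for each of $\alpha,\beta,\kappa$, initially $[1,N]$. Let $\alpha',\beta',\kappa'$ be the midpoints, which are half-integers. It presents the image of

$$\xi=\lambda(-\alpha',-\beta',1),\qquad\lambda=M^{2\kappa'}.$$

Here $\|\xi\|\le2N\lambda$, $\langle p,\xi\rangle=\lambda(\alpha-\alpha')$ and $\langle q,\xi\rangle=\lambda(\beta-\beta')$. There are two cases.

- If $\kappa<\kappa'$, then $\lambda\ge Ms$ and $|\langle p,\xi\rangle|\ge Ms/2>4N^2s$. The label is 1 or 2 according to the sign of $\alpha-\alpha'$.
- If $\kappa>\kappa'$, then $s\ge M\lambda$ and $s|\langle q,\xi\rangle|\ge M\lambda^2/2>\|\xi\|^2$. The label is 3 or 4 according to the sign of $\beta-\beta'$.

Each of the four answers can thus be enforced by halving two of the intervals, and this can be repeated $T$ times. The adversary answers uniformly at random. In every round a list of three labels misses with probability at least $1/4$. ■

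*Remark 4:* Every vector stored by Algorithms 1–3 is a linear combination of $\tilde0$ and the vectors $\tilde x_i$ of observed points. The algorithms therefore use only kernel values and polynomially many arithmetic operations and square roots, apart from a single minimization in three variables for the centering.

## VII. Conclusion and future work

We studied the situation that the coupling term of SND aims at, in which the class supports are disjoint caps in feature space. Beyond two classes this is a severe restriction, since it already excludes a labeling of any nine points. In return it removes the need for a margin or a dimension bound in list prediction. In the worst case over feature spaces, the shortest learnable list has length two for i.i.d. data and, for $K\ge4$, length four for arbitrary sequences.

The results have two limitations. The constant $C_0$ is far too large for practical use, so the theorems settle list sizes and rates only. The guarantees also concern only points of the $K$ classes. Deciding membership in a single cap is a half-space problem, and rejecting outliers still needs a further assumption.

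Two questions remain open: the true size of the constants, and how the list sizes grow when each point of the sphere may belong to a bounded number of caps.
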